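\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ud}{\,{\rm d}}
\newcommand{\HS}{{\rm HS}}

\title{\Large\bf On the range of the Laplace transform and the best unbiased
estimator in log-concave exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In an exponential family, unbiased estimation amounts to inverting a Laplace
transform, and finite variance places the inverse in a weighted $L^2$ space.
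Papadatos (2022a) used Laguerre polynomials to find all functions of the gamma
scale parameter that have a uniformly minimum variance unbiased estimator. We
solve this problem for every log-concave natural exponential family on $\RR^d$
and every sample size $n\geq2$. The estimator exists if and only if the
parametric function extends suitably to complex parameters and is square
integrable with respect to an explicit measure. The same integral gives the
minimum variance within a factor $C^d$, and within a factor
$1+Cd\log(2d)/n$ when $n\geq Cd\log(2d)$. The constant is universal, and both
factors are of the best possible order, apart from the logarithm. We also show
that log-concavity, up to convolution powers and bounded factors, is necessary
for such a formula. As applications we obtain a multivariate weighted
Paley--Wiener theorem, and a uniform relative error $O(d\log(2d)/n)$ for the
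saddlepoint inversion formula.
\end{abstract}

\section{Introduction}

The two-sided Laplace transform of a function $g$ on $\RR^d$ is
\begin{equation}\label{LT}
F(z)=\int_{\RR^d}e^{z\cdot s}g(s)\ud s,\qquad z=\xi+i\eta\in\CC^d,
\end{equation}
where $z\cdot s=\sum z_js_j$. Before inverting a given $F$, one has to know
whether it is the transform of a function of the required size. Thus, given a
weight $q$, we would like to read $\int|g|^2/q$ from the values of $F$.

The classical answers concern special weights: the Paley--Wiener theorems, their
versions for cones (Kor\'anyi (1962), Stein and Weiss (1971)), and the theorem of
Bargmann (1961) for the Gaussian weight. On the real line, Lutsenko and
Yulmukhametov (1990) treated general log-concave weights. For $d\geq2$ there are
log-concave weights for which no answer of this type exists; see Remark
\ref{rem.fail}.

The same question lies behind a basic problem of statistics. Which parametric
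functions have a uniformly minimum variance unbiased estimator (UMVUE), and how
large is its variance? Barankin (1949) gave an abstract answer, as a supremum
over all finite linear combinations of likelihood ratios. The bounds in common
use, those of Cram\'er--Rao and of Hammersley (1950) and Chapman and Robbins
(1951), are only lower bounds and do not establish existence. The asymptotic
efficiency theorem of Portnoy (1977) concerns a fixed function already known to
be estimable.

Explicit answers are available when the Bhattacharyya matrix is diagonal; see
Blight and Rao (1974) and Morris (1983). In particular, Papadatos (2022a) proved
that a function of the gamma scale parameter has a UMVUE exactly when it is
holomorphic in the right half-plane and a certain series of its derivatives
converges. He deduced a Laguerre inversion formula for the Laplace transform.
However, among one-parameter exponential families the matrix is diagonal only for
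the six with quadratic variance function (Shanbhag (1972)). Elsewhere, parametric
functions are usually treated one at a time, as in Papadatos (2022b).

In Section \ref{sec.2} we solve the problem for all log-concave families, in all
dimensions. The series is replaced by an integral over complex parameters, which
involves only the Laplace transform of a single observation. We also determine
all regular exponential families for which this solution is valid for some sample
size. Section \ref{sec.3} gives the consequences for \eqref{LT}.

Several ideas come from other work. The integral is of the kind used in the
quantization of Berezin (1974). The link between Bergman spaces on tubes and
Santal\'o inequalities appears in Nazarov (2012) and Berndtsson (2022), and the
study of isotropic constants along an exponential family is due to Klartag
(2006). Our sharper estimate uses second-order concentration, in the spirit of
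Bobkov, Chistyakov and G\"otze (2020). The dependence of our constants on $d$
rests on the theorems of Klartag (2023) and Klartag and Lehec (2025).

\section{On the best unbiased estimator in log-concave exponential models}
\label{sec.2}

\subsection{Preliminaries and the inference problem}

Let $\nu$ be a measure on $\RR^d$, not concentrated on an affine hyperplane, and put
\[
L(z)=\int e^{z\cdot x}\,\nu({\rm d}x),\qquad
\Theta=\{\theta\in\RR^d:L(\theta)<\infty\}.
\]
We assume that the natural exponential family
$P_\theta({\rm d}x)=e^{\theta\cdot x}\nu({\rm d}x)/L(\theta)$ is {\it regular},
that is, $\Theta$ is nonempty and open. Then $L$ is holomorphic in the tube
$\TT=\Theta+i\RR^d$. Write $\kappa=\log L$, with $\kappa=\infty$ on
$\RR^d\setminus\Theta$. The matrix $V=\nabla^2\kappa$ is both the covariance and
the Fisher information. The mean map $\nabla\kappa$ is a diffeomorphism of
$\Theta$ onto $\Omega$, the interior of the convex hull of the support of $\nu$;
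see Barndorff-Nielsen (1978).

The family is {\it log-concave} if $\nu$ has a log-concave Lebesgue density. In
this case $\Theta$ is automatically open, since integrable log-concave functions
have exponential tails. No smoothness of the density is assumed, and the support
may be any convex set with nonempty interior.

\medskip\noindent
{\bf Problem 1.} Let $X_1,\ldots,X_n$ be a random sample from $P_\theta$. Call
$h:\Theta\to\RR$ {\it $n$-estimable} if some statistic $T$ satisfies
$\E_\theta T=h(\theta)$ and $\E_\theta T^2<\infty$ for all $\theta\in\Theta$.
Which functions are $n$-estimable, and what is the least variance?
\medskip

By the Rao--Blackwell and Lehmann--Scheff\'e theorems, an $n$-estimable function
has a unique unbiased estimator of the form $u(S_n)$, where
$S_n=X_1+\cdots+X_n$, and this is its UMVUE. If $\nu^{*n}$ has a density $p_n$,
the density of $S_n$ is
\[
f_{n,\theta}(s)=e^{\theta\cdot s}p_n(s)/L(\theta)^n .
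\]

For $\theta\in\Theta$ let $\TT_\theta=\{\xi+i\eta:2\xi-\theta\in\Theta\}\subset\TT$.
On this set the likelihood ratio of the complex parameter $z$ to $\theta$ has
second absolute moment
\begin{equation}\label{K}
K_\theta(z)=\frac{L(2\xi-\theta)\,L(\theta)}{|L(z)|^2}\in[1,\infty].
\end{equation}
Our results are stated in terms of the measure on $\TT_\theta$ given by
\begin{equation}\label{m}
m_{n,\theta}({\rm d}z)=\Big(\frac n\pi\Big)^d K_\theta(z)^{-n}
\det V(2\xi-\theta)\ud\xi\ud\eta .
\end{equation}
Unless otherwise stated, $c$, $C$ and the constants in $O(\cdot)$ are positive
and universal. Their values may change from line to line.

\subsection{Results}

\begin{theo}\label{theo.main}
Let the family be log-concave and let $n\geq2$. A function $h:\Theta\to\RR$ is
$n$-estimable if and only if both of the following hold.

\noindent{\rm(1)} The function $hL^n$ has a holomorphic extension $F$ to $\TT$.

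\noindent{\rm(2)} The resulting extension $h=F/L^n$ satisfies
$\int|h|^2\ud m_{n,\theta}<\infty$ for every $\theta\in\Theta$.
\end{theo}

\begin{theo}\label{theo.var}
In the setting of Theorem {\rm\ref{theo.main}}, let $u(S_n)$ be the UMVUE of an
$n$-estimable function $h$. Then, for every $\theta\in\Theta$,
\begin{equation}\label{two.sided}
\Lambda^{-1}\int|h|^2\ud m_{n,\theta}\ \leq\ \E_\theta u(S_n)^2\ \leq\
\Lambda\int|h|^2\ud m_{n,\theta}
\end{equation}
with $\Lambda=C^d$. If $n\geq Cd\log(2d)$, one may take
$\Lambda=1+Cd\log(2d)/n$. In particular, applying this to $h-h(\theta)$,
\begin{equation}\label{var}
\Var_\theta u(S_n)=\Big(1+O\Big(\frac{d\log(2d)}{n}\Big)\Big)
\int|h(z)-h(\theta)|^2\,m_{n,\theta}({\rm d}z).
\end{equation}
\end{theo}

The relative error in \eqref{var} is uniform in the family, in $\theta$ and in
$h$. Thus $h$ may depend on $n$, and the variance may exceed the Cram\'er--Rao
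bound by an arbitrarily large factor.

The next result gives the exact scope of these theorems. We say that a regular
family has property ${\rm P}(n,\Lambda)$ if (1) and (2) characterize its
$n$-estimable functions, and \eqref{two.sided} holds for all of them and all $\theta$.

\begin{theo}\label{theo.scope}
For a regular natural exponential family the following are equivalent.

\noindent{\rm(a)} ${\rm P}(n,\Lambda)$ holds for some $n$ and some $\Lambda<\infty$.

\noindent{\rm(b)} For some $k$, the measure $\nu^{*k}$ has a density lying
between two positive multiples of a log-concave function.

\noindent{\rm(c)} For some $k$, the sum $S_k$ has a density and
$\sup_\theta\|f_{k,\theta}\|_\infty^2\det V(\theta)<\infty$.

\noindent{\rm(d)} There is a constant $M$, depending on the family, such that
${\rm P}(n,1+M/n)$ holds for all large $n$.
\end{theo}

Condition (b) allows $\nu$ to be singular. For instance, it holds for the
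$r$-variate normal model with unknown mean and covariance matrix. There
$S_k=(s,Q)$ consists of the sum and the sum of squares and products, and $p_k$ is
proportional to $\det(Q-ss^{\top}/k)^{(k-r-2)/2}$ on the set where this matrix is
positive definite. This is log-concave for $k\geq r+2$.

Theorem \ref{theo.var} also gives a converse to the two-point inequality of
Hammersley, Chapman and Robbins. If the second point is allowed to be complex,
that inequality determines the least possible sample size to within two observations.

\begin{cor}\label{cor.HCR}
Let the family be log-concave, let $n\geq1$, and let $h$ satisfy {\rm(1)}. Put
\[
H_n(\theta)=\sup\big\{|h(z)|^2K_\theta(z)^{-n}: z\in\TT_\theta,\ L(z)\neq0\big\}.
\]
If $h$ is $n$-estimable, then $H_n(\theta)\leq\E_\theta u(S_n)^2<\infty$ for all
$\theta$. Conversely, if $H_n$ is finite on $\Theta$, then $h$ is
$(n+k)$-estimable for every $k\geq2$, and the second moment of its UMVUE is at
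most $C^d(1+n/k)^dH_n(\theta)$.
\end{cor}

\noindent{\bf Example 1} (gamma scale). Let $\theta=-\lambda$ and
$L=\lambda^{-a}$, and suppose that $N=na>1$. Regard $h$ as a function of
$\lambda$. The substitution $z=-\lambda/(1-y)$ takes the unit disc onto
$\TT_\theta$. It turns $m_{n,\theta}$ into $(N/\pi)(1-|y|^2)^{N-2}$ times area
measure. If $h(\lambda/(1-y))=\sum c_jy^j$, then
\[
\int|h|^2\ud m_{n,\theta}=\frac N{N-1}\sum_{j=0}^\infty
\frac{j!\,\Gamma(N)}{\Gamma(N+j)}\,c_j^2 .
\]
The series is the one that Papadatos (2022a) obtained for $\E_\theta u(S_n)^2$.

For $d$ independent exponential coordinates, the ratio of the integral to the
second moment is accordingly $(n/(n-1))^d$. Hence $\Lambda$ must be exponential
in $d$ when $n=2$, and can never be smaller than $1+d/n$ over the whole class.
For $n=a=1$ the integral diverges even for $h=1$, so the assumption $n\geq2$ is
needed.

\medskip\noindent{\bf Example 2} (gamma shape). Let the scale be known and the
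shape $\theta>0$ unknown. The logarithm of an observation belongs to the
log-concave family with $\nu({\rm d}x)=\exp(-e^x)\ud x$ and $L=\Gamma$, whose
variance function is not quadratic. For $n\geq2$, a function $h$ is $n$-estimable
if and only if it is holomorphic in the right half-plane and, for all $\theta>0$,
\[
\iint_{\xi>\theta/2}|h(z)|^2\,\frac{|\Gamma(z)|^{2n}}{\Gamma(2\xi-\theta)^n}\,
(\log\Gamma)''(2\xi-\theta)\ud\xi\ud\eta<\infty .
\]
For $z=|z|e^{i\alpha}$ with $\xi\geq\theta/2$, Stirling's formula gives
\[
\log\frac{\Gamma(2\xi)}{|\Gamma(z)|^2}
=2|z|\big\{\cos\alpha\,\log(2\cos\alpha)+\alpha\sin\alpha\big\}
+O_\theta\big(\log(2+|z|)\big).
\]
The expression in braces increases with $|\alpha|$ from $\log2$ to $\pi/2$. So
$K_\theta(z)\geq c_\theta e^{|z|}$ on $\TT_\theta$, and
$K_\theta(z)\leq C_\theta e^{4|z|}$ for $\xi\geq\theta$. By Corollary
\ref{cor.HCR}, a function of the shape has a UMVUE for some sample size if and
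only if it is holomorphic in the right half-plane and, for some $A$, the function
$h(z)e^{-A|z|}$ is bounded on every half-plane $\xi\geq\varepsilon>0$.

\subsection{Proofs}

We first reduce the problem to an estimate for one function. Define
\begin{equation}\label{W}
W_n(s)=n^d\int_\Theta e^{\tau\cdot s-n\kappa(\tau)}\det V(\tau)\ud\tau\in(0,\infty],
\qquad w_n=p_nW_n .
\end{equation}
By H\"older's inequality, $W_n$ is log-convex on $\RR^d$.

Suppose that \eqref{LT} converges absolutely on $\TT_\theta$, and let $h=F/L^n$.
Plancherel's theorem gives
$\int|F(\xi+i\eta)|^2\ud\eta=(2\pi)^d\int|g|^2e^{2\xi\cdot s}\ud s$.
Integrating in $\xi$ and substituting $\tau=2\xi-\theta$, we obtain
\begin{equation}\label{Planch}
\int|h|^2\ud m_{n,\theta}=L(\theta)^{-n}\int|g(s)|^2e^{\theta\cdot s}W_n(s)\ud s,
\end{equation}
where both sides may be infinite.

We shall use the following form of the Paley--Wiener theorem.

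\medskip\noindent{\bf(PW)} Let $U\subset\RR^d$ be open and convex, and let $F$ be
holomorphic on $U+i\RR^d$ and square integrable over $B+i\RR^d$ for each compact
$B\subset U$. Then $F$ has the form \eqref{LT}, with absolute convergence on
$U+i\RR^d$.

\medskip\noindent
Indeed, by the mean value inequality $\int|F(\xi+i\eta)|^2\ud\eta$ is locally
bounded in $\xi$, so Theorem III.2.3 of Stein and Weiss (1971) applies.

\begin{lem}\label{lem.reduce}
Suppose that a regular family has a density $p_n$ which is continuous on $\RR^d$,
and that $\Lambda^{-1}\leq w_n\leq\Lambda$ on $n\Omega$. Then
${\rm P}(n,\Lambda)$ holds, and $W_n=\infty$ outside $n\Omega$.
\end{lem}

\begin{proof}
By continuity $p_n$ vanishes outside the open convex set $n\Omega$. Therefore
$W_n\geq1/(\Lambda p_n)$ tends to infinity at each of its boundary points. If
$W_n(s)$ were finite at some $s\notin n\Omega$, convexity would make $W_n$ bounded
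on a segment joining $s$ to a point of $n\Omega$. This is impossible.

If $h$ is $n$-estimable, then $hL^n$ is the transform of $g=up_n$, absolutely
convergent on $\TT$. This gives (1), and \eqref{Planch} becomes
\begin{equation}\label{identity}
\int|h|^2\ud m_{n,\theta}=\E_\theta\big[u(S_n)^2w_n(S_n)\big].
\end{equation}
Hence (2) and \eqref{two.sided} hold.

Conversely, assume (1) and (2). In (2), $|F|^2$ is integrated against a weight
that depends only on $\xi$ and is continuous and positive near $\xi=\theta$.
Since $\theta$ is arbitrary, (PW) applies with $U=\Theta$. It yields a function
$g$, which is real because $F$ is real on $\Theta$. By \eqref{Planch}, $g=0$
a.e.\ outside $n\Omega$. Put $u=g/p_n$ on $n\Omega$. Then
$\E_\theta u(S_n)=h(\theta)$, and \eqref{identity} shows that
$\E_\theta u(S_n)^2<\infty$ for all $\theta$.
\end{proof}

To estimate $w_n$, pass to the mean parameter $\mu=\nabla\kappa(\tau)$:
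\[
w_n(s)=n^d\int_\Omega f_{n,\tau(\mu)}(s)\ud\mu .
\]
This expression depends only on the family, and is invariant under affine changes
of the observations. Given $s\in n\Omega$, let $\hat\theta$ solve
$\nabla\kappa(\hat\theta)=s/n$, and replace $\nu$ by the law of
$V(\hat\theta)^{-1/2}(X_1-s/n)$ under $P_{\hat\theta}$. We call this step
{\it standardization}. After it, $s=0$ and $\nu$ is {\it isotropic}, that is, a
probability measure with mean $0$ and covariance matrix $I$. In particular
$\kappa\geq0$. Moreover $w_n(0)=A_nB_n$, where
\begin{equation}\label{AB}
A_n=(2\pi n)^{d/2}p_n(0),\qquad
B_n=\Big(\frac n{2\pi}\Big)^{d/2}\int_\Theta e^{-n\kappa(t)}\det V(t)\ud t .
\end{equation}
When $L(it)^n$ is integrable, $p_n$ is continuous and
\begin{equation}\label{A}
A_n=\Big(\frac n{2\pi}\Big)^{d/2}\int_{\RR^d}L(it)^n\ud t .
\end{equation}
This is the case for a log-concave family and $n\geq2$, since log-concave
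probability densities are bounded and hence square integrable.

We need the following known facts. For those given without a separate reference,
see Brazitikos {\it et al} (2014).

\begin{itemize}
\item[(F1)] Convolutions and marginals of log-concave densities are log-concave.
An isotropic log-concave real random variable $Z$ has density at most $C$ and
satisfies $\E e^{c|Z|}\leq2$.

\item[(F2)] A log-concave probability density $f$ on $\RR^d$, with mean $\mu$ and
covariance matrix $\Sigma$, satisfies
\[
e^{-Cd}\leq f(\mu)\sqrt{\det\Sigma}\leq\|f\|_\infty\sqrt{\det\Sigma}\leq e^{Cd}.
\]
The last inequality is the slicing theorem of Klartag and Lehec (2025), which
builds on Guan (2024). With $e^{Cd}$ replaced by a constant depending on $d$ it
is elementary, and that version suffices for Theorems \ref{theo.main} and
\ref{theo.scope}.

\item[(F3)] If in addition $\mu=0$, and
$\psi(t)=\log\sup_xe^{t\cdot x}f(x)$, then $\int e^{-\psi}=e^{O(d)}$. These are
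the functional Santal\'o inequality (Artstein-Avidan, Klartag and Milman (2004))
and its reverse (Klartag and Milman (2005), Fradelizi and Meyer (2008)).

\item[(F4)] If $X$ is isotropic and log-concave, then for every real symmetric
matrix $A$,
\[
\|X^{\top}AX-\tr A\|_4\leq C\sqrt{\log(2d)}\,\|A\|_{\HS}.
\]
Here $\|\cdot\|_r$ is the $L^r$ norm and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt
norm. The bound in $L^2$ follows from the estimate $C\log(2d)$ of Klartag (2023)
for the Poincar\'e constant of $X$. The $L^4$ and $L^2$ norms of a quadratic
polynomial in $X$ differ by at most a universal factor (Carbery and Wright (2001)).
\end{itemize}

\begin{lem}\label{lem.coarse}
If $\nu$ is isotropic and log-concave, then $A_n=e^{O(d)}$ and $B_n=e^{O(d)}$,
uniformly in $n\geq2$.
\end{lem}

\begin{proof}
The claim for $A_n$ is (F2), applied to $S_n/\sqrt n$.

Let $p$ be the density of $\nu$ and $\psi(t)=\log\sup_xe^{t\cdot x}p(x)$. By
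(F2), $\psi\geq\log p(0)\geq-Cd$ and $\psi(0)\leq Cd$. Convexity then gives
$\psi(t/2)\leq\psi(t)/2+Cd$. Together with (F3), these inequalities imply
\begin{equation}\label{psi.int}
\int e^{-\psi/2}=e^{O(d)},\qquad\int e^{-2\psi}\leq e^{Cd}.
\end{equation}
Next we claim that
\begin{equation}\label{psi.kappa}
\tfrac12\psi(t)-Cd\ \leq\ \kappa(t)\ \leq\ \tfrac12\psi(2t)+Cd,\qquad t\in\RR^d.
\end{equation}
For any $x_0$, log-concavity and the bound
$\sqrt p\geq p\,\|p\|_\infty^{-1/2}$ give
\[
L(t)=2^{-d}\int e^{t\cdot(x+x_0)/2}\,p\Big(\frac{x+x_0}2\Big)\ud x
\geq2^{-d}\big(e^{t\cdot x_0}p(x_0)\big)^{1/2}\|p\|_\infty^{-1/2}L(t/2).
\]
Since $L\geq1$, the left inequality follows. For the right one, note that
$L(t)\leq e^{\psi(2t)/2}\int\sqrt p$, and that
$\int\sqrt p\leq p(0)^{-1/2}\int p(x/2)\ud x\leq e^{Cd}$.

By \eqref{psi.int} and \eqref{psi.kappa}, $\int e^{-\kappa}=e^{O(d)}$. This holds
for every isotropic log-concave law. Applied to that of $S_k/\sqrt k$, whose
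cumulant function is $k\kappa(t/\sqrt k)$, it gives
\begin{equation}\label{k.int}
\int e^{-k\kappa}=k^{-d/2}e^{O(d)},\qquad k=1,2,\ldots\,.
\end{equation}

The density of $P_t$ is log-concave with supremum $e^{\psi(t)-\kappa(t)}$. So
(F2) yields
\[
e^{-n\kappa}\det V=e^{O(d)}\,e^{-(n-2)\kappa-2\psi}\quad\mbox{on }\Theta .
\]
By \eqref{psi.kappa} this is at least $e^{-Cd}e^{-(n+2)\kappa}$, and
\eqref{k.int} gives the lower bound for $B_n$. For $n\geq3$ the upper bound
follows from $\psi\geq-Cd$ and \eqref{k.int}. For $n=2$ it follows from
\eqref{psi.int}.
\end{proof}

For large $n$, the main contribution to the integrals in \eqref{AB} and \eqref{A}
comes from $|t|$ of order $\sqrt{d/n}$. There the cubic term of $n\kappa$ can be
as large as $\sqrt{d^3/n}$, so a uniform Taylor bound would require $n\gg d^3$.
The next lemma uses the fact that the remainder is much smaller in most
directions. It does not assume log-concavity.

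\begin{lem}\label{lem.local}
Let $X$ have an isotropic law $\nu$. Suppose that, for some $\rho\in(0,1]$ and
$\sigma\geq1$, we have $\kappa(t)\leq1$ for $|t|\leq\rho$, and
$\|X^{\top}AX-\tr A\|_4\leq\sigma\|A\|_{\HS}$ for all real symmetric $A$. Put
$\varepsilon=\sigma^2d/n$. There is $\delta>0$ such that $V(t)\geq I/2$ for
$|t|\leq\delta$ and, whenever $\varepsilon\leq\delta^2$,
\begin{align}
\Big(\frac n{2\pi}\Big)^{d/2}\int_{|t|\leq\delta}L(it)^n\ud t
&=1+O(\varepsilon),\label{loc.A}\\
\Big(\frac n{2\pi}\Big)^{d/2}\int_{|t|\leq\delta}e^{-n\kappa(t)}\det V(t)\ud t
&=1+O(\varepsilon).\label{loc.B}
\end{align}
Here $\delta$ and the implied constants depend only on $\rho$.
\end{lem}

\begin{proof}
In this proof constants depend only on $\rho$. In Steps 1--3 they do not depend
on $\delta$, which is fixed at the end of Step 3.

{\it Step 1: bounds in a complex ball.} For every real unit vector $v$ we have
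$\E e^{\rho|v\cdot X|}\leq2e$. Hence there is $\delta_0\in(0,1)$ such that, for
$z\in\CC^d$ with $|z|\leq2\delta_0$,
\[
|L(z)-1|\leq\|e^{z\cdot X}-1\|_2\leq C|z|\leq\tfrac12 .
\]
Thus $\kappa$ is holomorphic in this ball, and $\ell_z=e^{z\cdot X}/L(z)$
satisfies $\E\ell_z=1$ and $\|\ell_z-1\|_2\leq C|z|$. Writing
$\mu=\nabla\kappa(z)$, we have
\[
\mu=\E\big[X(\ell_z-1)\big],\qquad
V(z)-I=\E\big[(XX^{\top}-I)(\ell_z-1)\big]-\mu\mu^{\top}.
\]
Pair these identities with unit vectors, or with a matrix of unit
Hilbert--Schmidt norm, and apply the Cauchy--Schwarz inequality. We get
\begin{equation}\label{V}
|\mu|\leq C|z|,\qquad\|V(z)-I\|_{\rm op}\leq C|z|,\qquad
\|V(z)-I\|_{\HS}\leq C\sigma|z|.
\end{equation}
Let $q(z)=\tr V(z)-d$. Then $|q|\leq C\sigma\sqrt d$, and Cauchy's estimate on
complex lines gives $|\nabla q|\leq C\sigma\sqrt d$ for $|z|\leq\delta_0$.

Put $Y=X-\mu$, and recall that the dot product is bilinear. The formula for fourth
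cumulants gives
\[
\sum_j\partial_j^2q=\sum_{i,j}\partial_i^2\partial_j^2\kappa
=\E\big[\ell_z(Y\cdot Y-d)^2\big]-q^2-2\tr(V^2).
\]
Since $Y\cdot Y-d=(|X|^2-d)-2\mu\cdot X+\mu\cdot\mu$, the $L^4$ norm of this
variable is at most $C\sigma\sqrt d$. Consequently
$|\sum_j\partial_j^2q|\leq C\sigma^2d$.

{\it Step 2: mean values.} Let $\delta\leq\delta_0$ and
$D=\{y\in\RR^d:|y|\leq\delta\sqrt n\}$. For $\omega\in\{1,i\}$ define on $D$
\[
R(y)=n\kappa(\omega y/\sqrt n)-\omega^2|y|^2/2,\qquad Q(y)=q(\omega y/\sqrt n).
\]
The functions $R$, $\nabla R$ and $Q$ vanish at the origin, and by Step 1
\[
\nabla^2R=\omega^2\big(V(\omega y/\sqrt n)-I\big),\qquad\Delta R=\omega^2Q,\qquad
|\nabla Q|\leq C\sqrt\varepsilon,\qquad|\Delta Q|\leq C\varepsilon .
\]
Let $M_r$ denote the average over the sphere $|y|=r$. By the divergence theorem,
the derivative of $M_rf$ in $r$ is $r/d$ times the average of $\Delta f$ over the
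ball of radius $r$. So a smooth scalar or vector function with $f(0)=0$ satisfies
\[
|M_rf|\leq\frac{r^2}{2d}\,\sup_{r'\leq r}|M_{r'}\Delta f| .
\]
Applying this to $Q$, to $R$ and to $\nabla R$, we find
\[
|M_rQ|\leq C\varepsilon\,\frac{r^2}d,\qquad
|M_rR|\leq C\varepsilon\,\frac{r^4}{d^2},\qquad
|M_r\nabla R|\leq C\sqrt\varepsilon\,\frac{r^2}d .
\]
From now on, expectations and norms refer to the standard Gaussian law of $y$
conditioned on $D$. This law is rotation invariant, with $\E|y|^2\leq d$ and
$\E|y|^4\leq3d^2$. Therefore
\begin{equation}\label{means}
|\E Q|+|\E R|\leq C\varepsilon,\qquad|\E\nabla R|\leq C\sqrt\varepsilon .
\end{equation}

{\it Step 3: fluctuations.} Since $D$ is convex, the conditioned law satisfies
the Gaussian logarithmic Sobolev inequality, by the Bakry--\'Emery criterion.
Hence (Aida and Stroock (1994)), for Lipschitz $f$,
\begin{equation}\label{AS}
\|f-\E f\|_r\leq C\sqrt r\,\big\|\,|\nabla f|\,\big\|_r,\qquad r\geq2 .
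\end{equation}
Let $G=|\nabla R|$. Apply \eqref{AS} with $r=2$ to each coordinate of $\nabla R$.
By \eqref{V} and \eqref{means},
\[
\E G^2\leq|\E\nabla R|^2+C\,\E\|\nabla^2R\|_{\HS}^2\leq C\varepsilon .
\]
Also $|\nabla G|\leq\|\nabla^2R\|_{\rm op}\leq C|y|/\sqrt n\leq C\delta$. So
\eqref{AS}, applied to $G$, gives $\|G\|_4\leq C\sqrt\varepsilon$ and
$\|G\|_r\leq C\sqrt\varepsilon+C\delta\sqrt r$. Finally, apply \eqref{AS} to $R$
and $Q$, and use \eqref{means} and $\varepsilon\leq\delta^2$. For $f=R$ and for
$f=Q-R$ we obtain
\[
\|f\|_4\leq C\sqrt\varepsilon,\qquad\|f\|_r\leq C\delta r\quad(r\geq2).
\]
We now fix $\delta$ so small that the second bound implies $\E e^{2|f|}\leq2$,
and that $\|V(z)-I\|_{\rm op}\leq1/2$ for $|z|\leq\delta$. For both choices of $f$,
\begin{equation}\label{exp}
|\E e^f-1|\leq|\E f|+\E\big[|f|^2e^{|f|}\big]
\leq|\E f|+\sqrt2\,\|f\|_4^2\leq C\varepsilon .
\end{equation}

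{\it Step 4: conclusion.} The Gaussian measure of $D$ is
$\gamma=1-O(\varepsilon)$, by Markov's inequality. The left side of \eqref{loc.A}
equals $\gamma\,\E e^R$ with $\omega=i$, so \eqref{exp} proves \eqref{loc.A}.

Now take $\omega=1$. Since $0\leq x-\log(1+x)\leq x^2$ for $|x|\leq1/2$, we can
write $\det V(y/\sqrt n)=e^{Q-J}$, where
\[
0\leq J\leq\|V(y/\sqrt n)-I\|_{\HS}^2\leq C\sigma^2|y|^2/n .
\]
The left side of \eqref{loc.B} equals $\gamma\,\E e^{Q-R-J}$. It differs from
$\gamma\,\E e^{Q-R}$ by at most $\|J\|_2\|e^{Q-R}\|_2\leq C\varepsilon$. So
\eqref{exp} proves \eqref{loc.B} as well.
\end{proof}

\begin{lem}\label{lem.cf}
Let $Z$ be isotropic in $\RR^r$, with density at most $M$, and let $\delta>0$.
There is $c>0$, depending only on $r$, $M$ and $\delta$, such that
$|\E e^{it\cdot Z}|\leq e^{-c}$ for $|t|\geq\delta$.
\end{lem}

\begin{proof}
The ball $|x|\leq2\sqrt r$ has probability at least $3/4$. Fix a real $\alpha$
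and $\beta\in(0,1)$. The points of the ball at which $t\cdot x-\alpha$ is within
$\beta$ of $2\pi\mathbb Z$ lie in at most $2+\sqrt r\,|t|$ slabs of width
$2\beta/|t|$. For a suitable $\beta=\beta(r,M,\delta)$, these points have
probability at most $1/4$. Hence
$\E\cos(t\cdot Z-\alpha)\leq1-(1-\cos\beta)/2$ for every $\alpha$.
\end{proof}

We can now prove the results of the previous subsection.

\begin{proof}[Proof of Theorems {\rm\ref{theo.main}} and {\rm\ref{theo.var}}]
Standardization and Lemma \ref{lem.coarse} give $w_n=e^{O(d)}$ on $n\Omega$. By
Lemma \ref{lem.reduce}, this proves Theorem \ref{theo.main}, and
\eqref{two.sided} with $\Lambda=C^d$.

For the sharper bound, standardize again. By (F1) and (F4), Lemma \ref{lem.local}
applies with a universal $\rho$ and with $\sigma^2=C\log(2d)$. It remains to
bound the parts of the integrals \eqref{AB} and \eqref{A} with $|t|>\delta$. In
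this region $\kappa(t)\geq\delta^2/4$, by convexity. Also $|L(it)|\leq e^{-c}$,
by (F1) and Lemma \ref{lem.cf} applied to the real variable $t\cdot X/|t|$.

Let $n\geq8$ and $k=\lfloor n/4\rfloor$. By Plancherel's theorem and (F2),
\[
\int|L(it)|^{2k}\ud t=(2\pi)^d\int p_k^2\leq k^{-d/2}e^{Cd}.
\]
The outer part of $A_n$ is therefore at most $e^{-cn}(n/k)^{d/2}e^{Cd}$ in
absolute value, and that of $B_n$ is at most $e^{-cn}(n/k)^{d/2}B_k$. By Lemma
\ref{lem.coarse}, both are at most $e^{Cd-cn}$. This is $O(1/n)$ once $n$ exceeds
a large multiple of $d$. Thus
\begin{equation}\label{AB.sharp}
A_n,\ B_n=1+O\Big(\frac{d\log(2d)}n\Big)\qquad\mbox{for }n\geq Cd\log(2d).
\end{equation}
The same estimate holds for $w_n$ on all of $n\Omega$, and Lemma
\ref{lem.reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary {\rm\ref{cor.HCR}}]
If $h$ is $n$-estimable, the Cauchy--Schwarz inequality gives
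\[
|F(z)|^2=\Big|\int e^{z\cdot s}u\,p_n\ud s\Big|^2
\leq L(2\xi-\theta)^nL(\theta)^n\,\E_\theta u(S_n)^2,
\]
which is the first claim. For the converse, $hL^{n+k}=FL^k$ is holomorphic, and
by \eqref{m}
\[
\int|h|^2\ud m_{n+k,\theta}\leq(1+n/k)^dH_n(\theta)\,m_{k,\theta}(\TT_\theta).
\]
By \eqref{two.sided} for the constant function $1$, we have
$m_{k,\theta}(\TT_\theta)\leq C^d$. Now apply Theorems \ref{theo.main} and
\ref{theo.var} with sample size $n+k$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{theo.scope}}]
Clearly (d) implies (a).

(a) $\Rightarrow$ (b). Condition (2) for $h=1$ shows that
$\eta\mapsto L(\xi+i\eta)^n$ is square integrable for some $\xi$. So $\nu^{*n}$
has a density $p_n$. Taking $u$ to be an indicator in \eqref{identity}, we get
$\Lambda^{-1}\leq p_nW_n\leq\Lambda$ a.e.\ on $\{p_n>0\}$.

Moreover, $W_n=\infty$ a.e.\ on $\{p_n=0\}$. Otherwise there would be a bounded
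set of positive measure on which $p_n=0$ and $W_n$ is bounded. Let $F$ be the
transform of its indicator. By \eqref{Planch}, $F/L^n$ satisfies (1) and (2). By
uniqueness of the Laplace transform it is not $n$-estimable, a contradiction.
Thus $p_n$ is a.e.\ within a factor $\Lambda$ of the log-concave function $1/W_n$.

(b) $\Rightarrow$ (c). Each $f_{k,\theta}$ is within a factor, independent of
$\theta$, of a log-concave probability density. The two covariance matrices are
within the same factor of each other, because $\Var Z=\min_a\E(Z-a)^2$. Now use
(F2).

(c) $\Rightarrow$ (d). Here constants depend only on $d$, $k$ and the supremum in
(c), which is unchanged by standardization. Standardize at an arbitrary member of
the family, and let $f$ be the density of $S_k/\sqrt k$ under $P_0$. Then
$f\leq C$, and $f$ gives mass at least $3/4$ to the ball
$B=\{|x|\leq2\sqrt d\}$.

Consider the convex set $U=\{t:|t|\leq1,\ \kappa(t)\leq1\}$. For $t\in U$, the
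density of $S_k/\sqrt k$ under $P_t$ is at least $cf$ on $B$. Its supremum is
therefore at least $c$, and (c) gives $\det V(t)\leq C$. The intersection of $B$
with a sufficiently thin slab has $f$-mass at most $1/4$, so also $V(t)\geq cI$.
It follows that $V\leq CI$ on $U$, and hence $\kappa(t)\leq C|t|^2$ on $U$. Since
$\Theta$ is open, $\kappa:\RR^d\to[0,\infty]$ is continuous. Thus $U$ contains a
ball about the origin of radius $\rho\geq c$. Lemma \ref{lem.local} now applies,
with $\sigma\leq C$.

It remains to treat the region $|t|>\delta$. Since $f\leq C$, we have
$\int|L(it)|^{2k}\ud t\leq C$. Lemma \ref{lem.cf}, applied to $S_k/\sqrt k$, gives
$|L(it)|\leq e^{-c}$ in this region. Hence, for $n\geq2k$, the density $p_n$ is
continuous, and the outer part of $A_n$ is at most $Cn^{d/2}e^{-cn}$.

The bound $\rho\geq c$ holds at whichever member we standardize. So standardized
third moments are bounded throughout the family:
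\[
|\nabla^3\kappa(t)[v_1,v_2,v_3]|\leq C\prod_{j=1}^3
\big(v_j^{\top}V(t)v_j\big)^{1/2},\qquad t\in\Theta .
\]
For a unit vector $v$ put $\chi(r)=\kappa(rv)$. For $r\geq0$ with $rv\in\Theta$,
the last inequality gives
\[
\big(\sqrt{\chi''}\,\big)'\leq C\chi'',\qquad
\frac{\rm d}{{\rm d}r}\log\det V(rv)\leq C\sqrt{\chi''}.
\]
The first bound integrates to $\sqrt{\chi''}\leq1+C\chi'$. The second then gives
$\log\det V(t)\leq C(|t|+\kappa(t))$. For $|t|\geq\delta$, convexity gives
$\kappa(t)\geq\delta|t|/4$. So, for large $n$, the outer part of $B_n$ is also at
most $Cn^{d/2}e^{-cn}$. We conclude that $w_n=1+O(1/n)$ uniformly on $n\Omega$,
and Lemma \ref{lem.reduce} gives (d).
\end{proof}

\section{Range and inversion of the Laplace transform}\label{sec.3}

In this section $p$ is any log-concave probability density on $\RR^d$, with
Laplace transform $L$ and convolution powers $p_n$. Fixing $\theta=0$ in the
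preceding argument answers the question of the Introduction for the weights
$q=p_n$.

\begin{theo}\label{theo.PW}
Let $n\geq2$. A function $F$ on $\frac12\Theta+i\RR^d$ is the Laplace transform of
a function $g$ with $\int|g|^2/p_n<\infty$ {\rm(}and $g=0$ a.e.\ where
$p_n=0${\rm)} if and only if $F$ is holomorphic and
\[
\|F\|^2:=\Big(\frac n\pi\Big)^d\iint|F(\xi+i\eta)|^2\,
\frac{\det V(2\xi)}{L(2\xi)^n}\ud\xi\ud\eta<\infty .
\]
In that case $\Lambda^{-1}\|F\|^2\leq\int|g|^2/p_n\leq\Lambda\|F\|^2$, with
$\Lambda$ as in Theorem {\rm\ref{theo.var}}.
\end{theo}

\begin{proof}
If $\int|g|^2/p_n<\infty$, then \eqref{LT} converges absolutely on
$\frac12\Theta+i\RR^d$, by the Cauchy--Schwarz inequality. If $F$ is holomorphic
and $\|F\|<\infty$, then (PW) provides $g$. In either case \eqref{Planch} reads
$\|F\|^2=\int|g|^2W_n$. We have shown that $\Lambda^{-1}\leq p_nW_n\leq\Lambda$ on
$n\Omega$, and that $p_n=0$ and $W_n=\infty$ elsewhere.
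\end{proof}

\begin{rem}\label{rem.fail}
For $d\geq2$, the weight $p_n$ cannot be replaced by an arbitrary log-concave
weight, whatever measure in $\xi$ is used to define $\|F\|$. Take
$q(s)=e^{-|s|}$. By Plancherel's theorem we would need a positive measure $\pi_0$
for which $\int e^{t\cdot s}\pi_0({\rm d}t)$ is within constant factors of
$e^{|s|}$. Such a measure is finite and is carried by the closed unit ball. For
each unit vector $v$, $e^{-r}\int e^{rt\cdot v}\pi_0({\rm d}t)$ tends to
$\pi_0(\{v\})$ as $r\to\infty$. So every point of the unit sphere would be an
atom, which is impossible.
\end{rem}

Undoing the standardization shows that $A_n$ is exactly the ratio of $p_n(s)$ to
the saddlepoint inversion of $L^n$, introduced by Daniels (1954). Thus
\eqref{AB.sharp} contains the following result.

\begin{theo}\label{theo.saddle}
Let $n\geq Cd\log(2d)$. For every $s$ with $p_n(s)>0$, and with $\hat\theta$
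defined by $\nabla\kappa(\hat\theta)=s/n$,
\[
p_n(s)=\frac{e^{-\hat\theta\cdot s}\,L(\hat\theta)^n}
{(2\pi n)^{d/2}\sqrt{\det V(\hat\theta)}}\,
\Big(1+O\Big(\frac{d\log(2d)}n\Big)\Big),
\]
where the implied constant is universal.
\end{theo}

Uniformity in $s$ for log-concave densities on the line was studied by Jensen
(1991). In growing dimension, Tang and Reid (2025) and Katsevich (2025) obtained
relative errors of order $d^3/n$ and $d^2/n$, respectively, under conditions on
the cumulant function in place of log-concavity. For $d$ independent exponential
coordinates, Stirling's formula gives $A_n=\exp\{-d/(12n)+O(d/n^3)\}$. So no
general bound of smaller order than $d/n$ is possible.

The logarithm in Theorems \ref{theo.var} and \ref{theo.saddle} enters only
through (F4). For any class of log-concave families whose standardized members
satisfy (F4) with a constant in place of $\sqrt{\log(2d)}$, the proof gives the
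optimal error $O(d/n)$ for $n\geq Cd$. Two questions are not settled here. We do
not know whether $\Lambda=e^{Cd/n}$ is admissible in the whole range $n\geq2$.
Also, lattice families fail condition (c) of Theorem \ref{theo.scope}, and would
require a periodic version of the measure \eqref{m}.

\end{document}
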